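# LOWER BOUNDS FOR EMPIRICAL ESTIMATES IN LIPSCHITZ PROBLEMS WITH KNOWN MARGINALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaňková studied the convergence of empirical optimal values for objectives that are Lipschitz in the random factor, under conditions on the one-dimensional marginals only. We ask how much better any estimate can do, for a given objective and independent samples, when the marginals are known exactly. Errors are taken in the worst case over the copula, and rate exponents are capped at $1/2$. For tails of index $\alpha>1$, an empirical exponent below $\min(1/2,1-1/\alpha)$ cannot be improved. An exact rate $N^{-\gamma}$ in this range can at best become $(N\log N)^{-\gamma}$, and this gain occurs. For $1<\alpha<2$ we find the exact worst-case loss of the rank-corrected empirical estimate. For Pareto marginals in dimension at least two, a single estimate of the measure can give the optimal exponent for all Lipschitz objectives if and only if $\alpha\ge2$.

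**Keywords.** Stochastic optimization, empirical estimates, minimax lower bounds, known marginals, Pareto tails.

**JEL Classification:** C44  **AMS Classification:** 90C15, 62C20

## 1 Introduction

The distributions of individual economic risks are often better known than their dependence. We study what this knowledge is worth when the optimal value of a stochastic program is estimated from data.

Let $\xi$ be a random vector in $R^s$ with distribution $F$ and marginals $F_1,\dots,F_s$ having finite means. We identify distribution functions with measures and write $\|\cdot\|$ for the $\mathcal L_1$ norm. Consider

$$\varphi(F)=\inf\{\mathsf E_F\,g_0(x,\xi)\mid x\in X\},\qquad X\neq\emptyset. \tag{1}$$

We call (1) a *Lipschitz problem* if all functions $g_0(x,\cdot)$ are $L$-Lipschitz and $\inf_x g_0(x,0)>-\infty$. Let $F^N$ be the empirical distribution of $N$ independent observations. Let $\Pi$ be the set of all distributions with marginals $F_1,\dots,F_s$. Put

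$$e_F(N)=\mathsf E|\varphi(F^N)-\varphi(F)|,\qquad \mathcal R(N)=\inf_T\sup_{G\in\Pi}\mathsf E_G|T(\xi^1,\dots,\xi^N)-\varphi(G)|.$$

The estimate $T$ may depend on $g_0$, $X$ and the marginals. The *exponent* of a sequence $x_N$ is $\sup\{b\le1/2: x_N=O(N^{-b})\}$. We write $\beta^*$ for the exponent of $\mathcal R(N)$ and $\beta_{\rm emp}$ for that of $\sup_{F\in\Pi}e_F(N)$. Our tail condition is

$$P\{|\xi_i|>z\}\le C_0z^{-\alpha},\qquad z>0,\quad i=1,\dots,s,\quad\alpha>1. \tag{2}$$

*Pareto marginals* are those with $P\{\xi_i>z\}=z^{-\alpha}$ for $z\ge1$.

Kaňková [6] stated the rate $N^{-\beta}$ for $\beta<1/2$ under exponential tails, and for $\beta<1/2-1/\alpha$ under Pareto tails. Theorem 2 below shows that these statements need further assumptions when $s\ge3$. General upper bounds follow from the Wasserstein rates in [3], [4], which depend on $s$. They do not say whether a given objective admits a better estimate.

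For bounded objectives and unrestricted distributions, the converse lemma of [12] bounds the empirical error by the error of any decision rule, with a polynomial loss. The replacement of $N$ by $N\log N$ is known for particular functionals [5], [10], [13], and [9] gives a lower bound of this form for the Wasserstein distance. A lower bound for convex functionals satisfying a two-sided cone condition appears in [8]. Linear functionals with known marginals are treated in the root-$N$ regime in [2].

Our lower bound holds for every Lipschitz problem and keeps the marginals fixed. It uses moment matching [7], [13], with one variable changed at a time as in [8]. The main difficulty is to give random measures exactly the prescribed marginals without revealing their weights to the observer. We do this by an affine correction. Its transport cost produces the threshold $1-1/\alpha$. Theorems 3 and 4 show that the behaviour changes above this threshold.

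## 2 Auxiliary Assertions

### 2.1 Stability

Formula (1) defines a finite concave function on signed measures of mass one with a finite first absolute moment. It satisfies

$$|\varphi(\mu)-\varphi(\nu)|\le L\,W(\mu-\nu),\qquad W(\sigma)=\sup\Big\{\int f\,d\sigma: f\text{ is 1-Lipschitz}\Big\}. \tag{3}$$

For probability measures, $W(\mu-\nu)$ is at most the cost of any coupling. If some coupling is monotone in every coordinate, then

$$W(\mu-\nu)\le\sum_i\int|\mu_i(z)-\nu_i(z)|\,dz, \tag{4}$$

where $\mu_i,\nu_i$ are the marginal distribution functions. Proposition 1 of [6] omits this proviso and is false without it. For example, take $g_0=|z_1-z_2|$ and compare equal with independent uniform coordinates.

For continuous marginals we define the *rank-corrected estimate* $\hat F^N\in\Pi$ as follows (cf. [11]). An observation with coordinate ranks $k_1,\dots,k_s$ is replaced by mass $1/N$, spread uniformly over $\prod_i((k_i-1)/N,k_i/N]$. The quantile functions $F_i^{-1}$ are then applied. Inequality (4) holds for $F^N$ and $\hat F^N$, and for their images under nondecreasing maps of the individual coordinates. Let $\beta_{\rm rank}$ be the exponent of $\sup_{F\in\Pi}\mathsf E|\varphi(\hat F^N)-\varphi(F)|$.

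We also use Le Cam's two-point bound. If $G,G'\in\Pi$ can be coupled to differ with probability at most $1/(2n)$, then their $n$-samples can be coupled to agree with probability at least $1/2$. Hence

$$|\varphi(G)-\varphi(G')|\le4\mathcal R(n). \tag{5}$$

### 2.2 Random Weights

**Proposition 1.** Let $0<\eta\le1/4$, $0<b<1/2$, and let $K\ge2$ be an integer. There are finitely valued random variables $Y^0,Y^1\in[0,K^2/\eta]$ such that

1. $\mathsf EY^0\le\mathsf EY^1=1$, and $Y^0$ never equals $1$,
2. $\mathsf E(Y^0)^k=\mathsf E(Y^1)^k$ for $2\le k\le K$,
3. $\sum_y y\,P\{Y^0=y\}^{1-b}\le C_b\,\eta^{1-2b}$, where $C_b$ depends only on $b$.

**Proof.** Let $V=\{\eta,\frac12,1,4,\dots,K^2\}$ and $\Phi(u)=u\prod_{v\in V}(1-u/v)$. Lagrange interpolation gives

$$\sum_{v\in V\cup\{0\}}v^j/\Phi'(v)=0,\qquad 0\le j\le K+1. \tag{6}$$

We have $\Phi'(0)=1$ and $-1\le\Phi'(\eta)<0$. At the other nodes, $|\Phi'(v)|\ge v^2/(4\eta)$. Indeed, $v/\eta-1\ge v/(2\eta)$. For $v=k^2$ we also have $2v-1\ge v$ and

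$$\prod_{j\le K,\ j\ne k}\Big|1-\frac{k^2}{j^2}\Big|=\frac{(K-k)!\,(K+k)!}{2\,K!^2}\ge\frac12 .$$

For $v=1/2$ we use $\prod_j(1-1/(2j^2))\ge1/4$.

Let $V_1=\{v\in V:\Phi'(v)<0\}$ and $V_0=V\setminus V_1$. Put $Z=\sum_{V_1}1/|\Phi'(v)|\ge1$ and $w_v=1/(Z|\Phi'(v)|)$. By (6), $\sum_{V_0}w_v\le\sum_{V_1}w_v=1$. Let $Y^\iota$ equal $v/\eta$ with probability $\eta w_v/v$ for $v\in V_\iota$, and $0$ otherwise.

Assertion 1 is immediate, and assertion 2 is (6) with $j=k-1$. The sum in assertion 3 is at most $4\eta^{1-2b}\sum_{v\in V,\,v\ge1/2}v^{3b-2}$, and $\sum_k k^{6b-4}<\infty$. □

### 2.3 Restoring the Marginals

For the rest of Section 2, fix a Lipschitz problem, $F\in\Pi$, $1<r<2$, $0<b<1-1/r$ and $0<\eta\le1/4$. The marginals may have atoms. We normalize so that

$$L=1,\qquad \Lambda_r:=\sum_i(\mathsf E|\xi_i|^r)^{1/r}\le1,\qquad\varphi(\delta_0)=0.$$

Then $|\varphi|\le1$ on $\Pi$. Fix $\theta=\theta(r,b)<1$ with $\theta(1-1/r)>b$. For large $M$ put

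$$K=\lceil2\log M\rceil,\quad B=\frac{K^2}\eta,\quad J=\lceil M^{\theta/2}\rceil,\quad m=\lceil\eta M\rceil,\quad\varepsilon=\frac{1-1/J}M,\quad\zeta=\frac\eta{6s}.$$

Constants and $o(\cdot)$ terms depend only on $s,r,b,\eta$.

*The grid.* Let $t_a=1-t_{2J-a}=a^2/(2J^2)$ for $0\le a\le J$. Let $I_a=(t_{a-1},t_a]$ have length $\pi_a$, and put $\ell_a=\min(\pi_a,\pi_{a+1})$ for $1\le a<2J$. Then

$$\ell_a=\frac{2\min(a,2J-a)-1}{2J^2},\qquad t_a(1-t_a)\le2J^2\ell_a^2. \tag{7}$$

By Sklar's theorem we may write $\xi=h(U)$, where $U$ has uniform marginals and $h(u)=(F_i^{-1}(u_i))_{i\le s}$. Let $\mathbf a(u)$ be the index of the cell $\prod_iI_{a_i}$ containing $u$, and let $p$ be the law of $\mathbf a(U)$.

Given a measure $q$ on cell indices, spread each mass uniformly over its cell and apply $h$. Call the result $\kappa q$. If $q$ is a probability measure with all marginals $(\pi_a)$, then $\kappa q\in\Pi$.

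*The random measure.* Let $U^1,\dots,U^M$ be independent copies of $U$, and let $\xi^j=h(U^j)$. Weights $Y_1,\dots,Y_M\in[0,B]$ are *admissible* if they are independent of each other and of the $U^j$, have means at most $1$, and equal $1$ for $j\le m$. Put

$$Q=F+\varepsilon\sum_jY_j(\delta_{\xi^j}-F),\qquad q=p+\varepsilon\sum_jY_j(\delta_{\mathbf a(U^j)}-p),$$

$$d_{ia}=\varepsilon\sum_jY_j(1\{U_i^j\le t_a\}-t_a).$$

*The correction.* Let $c_{ia}$ be the empirical distribution of those $\mathbf a(U^j)$ with $j\le m$ and $U^j_i\in I_a$. If there are none, take any fixed distribution with $i$-th index $a$. Let $S_i$ increase the $i$-th index by one. Define

$$D^+_{ia}=S_ic_{ia}-c_{ia},\qquad D^-_{ia}=S_i^{-1}c_{i,a+1}-c_{i,a+1},$$

$$\tilde q=q+\sum_i\sum_{a<2J}\big[(\zeta\ell_a+d_{ia})D^+_{ia}+\zeta\ell_aD^-_{ia}\big]. \tag{8}$$

Let $\mathcal E$ be the event that, for all $i$ and $a$,

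$$\varepsilon\,\#\{j\le m:U_i^j\in I_a\}\ge\frac{\eta\pi_a}2,\qquad\varepsilon\sum_jY_j\le1,\qquad|d_{ia}|\le\frac{\zeta\ell_a}2. \tag{9}$$

Set $G=\kappa\tilde q$ on $\mathcal E$, and $G=F$ otherwise.

**Proposition 2.** If the weights are admissible, then

1. $P(\mathcal E^c)$ and $\mathsf E|\varphi(Q)|1_{\mathcal E^c}$ decrease faster than every power of $M$,
2. $G\in\Pi$, and on $\mathcal E$ we have $\tilde q\ge\frac\zeta2\sum_{i,a}\ell_a|D^+_{ia}|$,
3. $\mathsf E|\varphi(G)-\varphi(Q)|=o(M^{-b})$.

**Proof.** 1. Apply the inequalities of Chernoff, Hoeffding and Bernstein, respectively, to the three conditions in (9). In the last one the summands are centred and bounded by $B/M$. By (7), their total variance is at most $2B^2J^2\ell_a^2/M$, and $\ell_a\ge1/(2J^2)$. Each of the $O(J)$ conditions therefore fails with probability at most $2\exp(-cM/(BJ)^2)$.

Moreover, $|\varphi(Q)|\le\int\|z\|\,d|Q|$, and the right side has $L^r$ norm at most $3B$. Hölder's inequality completes assertion 1.

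2. The $i$-th marginal of $q$ gives mass $t_a+d_{ia}$ to $\{1,\dots,a\}$. The correction (8) subtracts exactly $d_{ia}$. Thus $\tilde q$ has marginals $(\pi_a)$. On $\mathcal E$,

$$q\ge\varepsilon\sum_{j\le m}\delta_{\mathbf a(U^j)}\ge3\zeta\sum_{i,a}\pi_ac_{ia}.$$

The correction removes $c_{ia}$ with coefficient at most $\frac52\zeta\pi_a$. It adds $S_ic_{ia}$ with coefficient at least $\zeta\ell_a/2$. Its remaining terms are nonnegative. This proves assertion 2.

3. Let $z_{ia}$ be the mean of $F_i^{-1}$ over $I_a$. Markov's inequality gives $|F_i^{-1}(u)|\le\min(u,1-u)^{-1/r}$. Hence $|z_{ia}|\le C(J/\min(a,2J+1-a))^{2/r}$. Summation by parts and (7) yield

$$\Sigma:=\sum_i\sum_{a<2J}\ell_a(z_{i,a+1}-z_{ia})\le J^{-2}\sum_{i,a}|z_{ia}|\le CJ^{2/r-2}.$$

Since $W(\kappa D^\pm_{ia})\le z_{i,a+1}-z_{ia}$, we have $W(\kappa\tilde q-\kappa q)\le\Sigma$ on $\mathcal E$.

Let $\Delta(u)$ be the mean of $\|h(u)-h(u')\|$ over $u'$ in the cell of $u$. Resampling within cells gives $\mathsf E[W(Q-\kappa q)1_{\mathcal E}]\le2\mathsf E\Delta(U)$. On an interior interval $I_a$, the function $F_i^{-1}$ lies between $z_{i,a-1}$ and $z_{i,a+1}$. Neighbouring lengths differ by a factor of at most $3$. Consequently

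$$\mathsf E\Delta(U)\le6\Sigma+2\sum_i\int_{I_1\cup I_{2J}}|F_i^{-1}(u)|\,du\le CJ^{2/r-2}=o(M^{-b}).$$

Now use (3) and assertion 1. □

### 2.4 Empirical Estimates

For $\iota=0,1$, write $\mathsf E_\iota$ when all $Y_j$ with $j>m$ have the law of $Y^\iota$. Let $\|\mu\|_{TV}$ denote the total mass of $|\mu|$.

**Proposition 3.** If $M$ is large and $N\le\eta M/(70\log M)$, then

$$\|\mathsf E_1G^{\otimes N}-\mathsf E_0G^{\otimes N}\|_{TV}\le2/M.$$

**Proof.** The map $\kappa$ is a Markov kernel and $P(\mathcal E^c)$ is negligible. So it suffices to compare the measures $\mathsf E[1_{\mathcal E}\tilde q^{\otimes N}]$. We change the law of one weight $Y_j$, $j>m$, at a time. All intermediate weights are admissible.

Let $\mu$ and $\mathcal E_j$ be $\tilde q$ and $\mathcal E$ computed with $Y_j$ replaced by $0$. They do not depend on $(Y_j,U^j)$, and Proposition 2 applies to them. By (8), $\tilde q=\mu+\varepsilon Y_j\sigma$, where

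$$\sigma=\delta_{\mathbf a(U^j)}-p+\sigma',\qquad\sigma'=\sum_{i,a}(1\{U_i^j\le t_a\}-t_a)D^+_{ia}.$$

The mean of $\sigma$ over $U^j$ is zero. On $\mathcal E_j$, assertion 2 of Proposition 2 and the Cauchy–Schwarz inequality give

$$\sum_{\mathbf a}\frac{\sigma'(\mathbf a)^2}{\mu(\mathbf a)}\le\sum_{i,a}\frac4{\zeta\ell_a}=:\chi\le CJ^2\log J.$$

Put $\varrho=e^2B/M$, so that $\varrho\chi\to0$. On $\mathcal E_j$, $\mu$ is a probability measure, and $\sigma'$ has mass zero. For complex $\lambda$ with $|\lambda|\le\varrho$ we therefore get

$$\|\mu+\lambda\sigma\|_{TV}\le2\varrho+(1+\varrho^2\chi)^{1/2}\le1+3\varrho.$$

Since $K\le3\log M$, it follows that

$$\|(\mu+\lambda\sigma)^{\otimes N}\|_{TV}\le e^{3N\varrho}\le e^K. \tag{10}$$

In particular, replacing $1_{\mathcal E}$ by $1_{\mathcal E_j}$ costs at most $P(\mathcal E_j^c)+e^KP(\mathcal E^c)=o(M^{-2})$.

On $\mathcal E_j$, expand $\mathsf E_{U^j}(\mu+\lambda\sigma)^{\otimes N}=\sum_kH_k\lambda^k$. We have $H_1=0$. Cauchy's estimate and (10) give $\|H_k\|_{TV}\le e^K\varrho^{-k}$. Substitute $\lambda=\varepsilon Y_j\le e^{-2}\varrho$. The moments of orders $2,\dots,K$ agree, so changing the law of $Y_j$ costs at most

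$$e^K\sum_{k>K}e^{-2k}\le e^{-K}\le M^{-2}.$$

Summing over $j$ proves the assertion. □

**Proposition 4.** Put $A_M=\max_{k\le M}k^be_F(k)$. For every $\tau>0$ there are $c>0$ and $M_0$, depending only on $s,r,b,\tau$, such that

$$e_F(M)\le(\tau A_M+1)M^{-b}+2\mathcal R(\lfloor cM/\log M\rfloor),\qquad M\ge M_0. \tag{11}$$

**Proof.** Choose $\eta$ with $(2\eta)^{1-b}+C_b\eta^{1-2b}\le\tau$. Put $c=\eta/70$ and $N=\lfloor cM/\log M\rfloor$. Estimates may be truncated to $[-1,1]$. Propositions 2 and 3 then give

$$\mathsf E_0\varphi(Q)-\mathsf E_1\varphi(Q)\le2\mathcal R(N)+o(M^{-b}). \tag{12}$$

Under $\mathsf E_1$ all weights have mean one. By Jensen's inequality and (3),

$$\mathsf E_1\varphi(Q)\le\mathsf E\varphi\big((1-1/J)F^M+F/J\big)\le\mathsf E\varphi(F^M)+2/J. \tag{13}$$

Under $\mathsf E_0$, let $n_y$ be the number of weights equal to $y>0$. Let $F^{(y)}$ be the empirical distribution of the corresponding $\xi^j$, omitting empty groups. On $\mathcal E$, the measure $Q$ is a convex combination of $F$ and the $F^{(y)}$. By concavity,

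$$\varphi(Q)\ge\varphi(F)-\sum_y\frac{yn_y}M\,|\varphi(F^{(y)})-\varphi(F)|.$$

Conditioning on the weights shows that the expected sum is at most $A_MM^{-1}\sum_yy(\mathsf E_0n_y)^{1-b}$. Here $n_1=m\le2\eta M$, and $\mathsf E_0n_y\le MP\{Y^0=y\}$ for $y\ne1$. Propositions 1 and 2 yield

$$\mathsf E_0\varphi(Q)\ge\varphi(F)-\tau A_MM^{-b}-o(M^{-b}). \tag{14}$$

Relations (12)–(14) bound the bias $\varphi(F)-\mathsf E\varphi(F^M)$. The error $e_F(M)$ equals this bias plus $2\mathsf E(\varphi(F^M)-\varphi(F))_+$. For independent centred variables, $\mathsf E|\sum Z_j|^r\le2\sum\mathsf E|Z_j|^r$ by [1]. Applying this at decisions arbitrarily close to optimal for $F$ bounds the last term by $CM^{1/r-1}=o(M^{-b})$. □

## 3 Main Results

We first bound the possible improvement below the threshold.

**Theorem 1.** Let (1) be a Lipschitz problem, and let $\Lambda_r=\sum_i(\mathsf E|\xi_i|^r)^{1/r}<\infty$ for some $r\in(1,2)$.

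1. If $0<b<1-1/r$, then for all $F\in\Pi$ and $N\ge2$,
$$N^be_F(N)\le C(s,r,b)\Big[L\Lambda_r+\max_{2\le n\le N}(n\log n)^b\,\mathcal R(n)\Big].$$
2. If $e_F(N)\asymp N^{-\gamma}$ for some $F\in\Pi$ and $0<\gamma<1-1/r$, then
$$\liminf_{N\to\infty}\,(N\log N)^{\gamma}\,\mathcal R(N)>0.$$

**Proof.** By scaling we may use the normalization of Section 2.3. Then $e_F\le2$.

For assertion 1, take $\tau=1/2$ in (11). For large $M$, the number $n=\lfloor cM/\log M\rfloor$ satisfies $2\le n\le M\le Cn\log n$. Multiply (11) by $M^b$, maximize over $M\le N$, and move $A_N/2$ to the left side.

For assertion 2, choose $b\in(\gamma,1-1/r)$. For large $M$ we have $e_F(M)\ge c_1M^{-\gamma}$ and $A_M\le c_2M^{b-\gamma}$. With $\tau=c_1/(2c_2)$, relation (11) gives $\mathcal R(\lfloor cM/\log M\rfloor)\ge c_1M^{-\gamma}/8$ for large $M$. Take $M=\lceil(2/c)N\log N\rceil$ and use that $\mathcal R$ is nonincreasing. □

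**Corollary 1.** If (2) holds, then every Lipschitz problem satisfies

$$\min(\beta^*,1-1/\alpha)\le\beta_{\rm emp}\le\beta^*.$$

In particular, $\beta_{\rm emp}=\beta^*$ when $\alpha\ge2$, which includes exponential tails.

**Proof.** For $0<b<\min(\beta^*,1-1/\alpha)$, apply Theorem 1 with $r<\min(2,\alpha)$ such that $b<1-1/r$. The upper bound holds because $\varphi(F^N)$ is itself an estimate. □

The logarithm in Theorem 1 cannot be removed.

**Theorem 2.** Let $s\ge3$ and $1/s<\gamma<1/2$. There is a Lipschitz problem with $X=[0,1]$ and with $g_0$ bounded and uniformly continuous on $X\times R^s$ such that

1. $\mathcal R(N)=O((N\log N)^{-\gamma})$ for all marginals,
2. if $F$ has a density bounded away from zero on $[1,2]^s$, then $e_F(N)\asymp N^{-\gamma}$, and $P\{\varphi(F)-\varphi(F^N)>cN^{-\gamma}\}\to1$ for some $c>0$.

Thus $\mathcal R(N)\asymp(N\log N)^{-\gamma}$ for normal marginals. Assertion 2 also contradicts Theorem 1 of [6] when $s\ge3$, and Theorem 2 of [6] when $1/s<1/2-1/\alpha$.

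**Proof.** At level $l\ge1$ write $m=2^{sl}$ and $\psi(y)=(1-e^{-my})/m$. Let $\lambda_v$ be the multilinear hat functions of the grid of mesh $2^{-l}$ on $[1,2]^s$, composed with the projection onto this cube. They sum to one, and their number lies between $m$ and $2^sm$. With a decision variable $y_{l,v}\in[0,1]$ for each node, set

$$g_0(y,z)=\sum_lm^{-\gamma}\sum_v\big[\psi(y_{l,v})+\psi'(y_{l,v})(\lambda_v(z)-y_{l,v})\big].$$

The inner sum lies in $[0,1+2^s]$ and is $2^l$-Lipschitz in $z$. Since $s\gamma>1$, the function $g_0$ is Lipschitz in $z$. Let $y=y(x)$ be a continuous map of $[0,1]$ onto the Hilbert cube, which exists by the Hahn–Mazurkiewicz theorem. The resulting objective is uniformly continuous. By concavity of $\psi$,

$$\varphi(G)=\sum_lm^{-\gamma}S_l(G),\qquad S_l(G)=\sum_v\psi(p_v),\qquad p_v=\int\lambda_v\,dG.$$

*The empirical estimate.* As $-m\le\psi''\le0$, the bias $S_l(F)-\mathsf ES_l(F^N)$ lies in $[0,\min(1,m/N)]$. The density assumption gives $p_v\ge c/m$, so $S_l(F)\ge c_0>0$ for all $l$. On the other hand, $S_l(F^N)\le2^sN/m$. The first level with $m\ge2^{s+1}N/c_0$ thus has bias at least $c_0/2$. The total bias is therefore of order $N^{-\gamma}$. By the Efron–Stein inequality, the variance of $\varphi(F^N)$ is $O(1/N)$. This proves assertion 2.

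*A better estimate.* We use the smoothed Good–Toulmin construction of [10]. Take a Poisson number of observations with mean $n=N/2$. The event that this number exceeds $N$ has exponentially small probability, and on it we return $0$. At each level, assign each observation $\xi$ to node $v$ with probability $\lambda_v(\xi)$. The counts $Z_v$ are independent Poisson variables with means $np_v$. Put $t=m/n$ and estimate $S_l$ by

$$m^{-1}\sum_v\big[1-(1-t)^{Z_v}w(Z_v)\big].$$

For $t\le2$ take $w=1$. The estimate is unbiased. Each summand has variance at most $np_vt^2$, so the estimate has variance at most $1/n$.

For $t>2$ fix $0<\epsilon<1/2-\gamma$. Take $w(k)=P\{\nu\ge k\}$, where $\nu$ is Poisson with mean $\rho=\epsilon t^{-1}\log n$. Then $(t-1)^kw(k)\le\mathsf E(t-1)^\nu\le n^\epsilon$. Summands with $Z_v=0$ vanish, so the variance is at most $n^{2\epsilon-1}$. Taylor's formula gives, for $y\ge0$,

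$$\Big|e^{-y}-\mathsf E\sum_{k\le\nu}\frac{(-y)^k}{k!}\Big|=e^{-\rho}\Big|\int_0^yJ_0(2\sqrt{\rho u})\,e^{u-y}du\Big|\le ye^{-\rho},$$

where $J_0$ is the Bessel function and $|J_0|\le1$. Taking $y=(t-1)np_v$ and summing bounds the bias by $e^{-\rho}$.

The total error is at most $Cn^{\epsilon-1/2}+\sum_lm^{-\gamma}e^{-\epsilon n(\log n)/m}=O((N\log N)^{-\gamma})$. □

For Pareto marginals with $\alpha<2$, the ordinary empirical estimate can stop at the threshold. The objective $g_0=z_1$ has $\mathcal R=0$ and $\beta_{\rm emp}=1-1/\alpha$. The rank correction passes the threshold whenever any estimate does, and we can say exactly how far it is guaranteed to go.

**Theorem 3.** Let $1<\alpha<2$ and

$$\Gamma(\beta)=\min\Big\{\beta,\ \frac{\alpha\beta}{2\alpha\beta+2-\alpha}\Big\}.$$

1. If the marginals are continuous and satisfy (2), then every Lipschitz problem has $\Gamma(\beta^*)\le\beta_{\rm rank}\le\beta^*$.
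2. If $s\ge2$, the marginals are Pareto and $1-1/\alpha<\beta<1/2$, then some Lipschitz problem with a one-point set $X$ has $\beta^*=\beta$ and $\beta_{\rm rank}=\Gamma(\beta)<\beta$.

**Proof.** In both parts put $\rho=(2\beta+2/\alpha-1)^{-1}$ and $\delta=N^{-\rho}$. Then

$$\delta^\beta=\delta^{1/2-1/\alpha}N^{-1/2},\qquad\Gamma(\beta)=\min(\beta,\rho\beta). \tag{15}$$

1. The upper bound and the case $\beta^*=0$ are trivial. Let $0<\beta<\beta^*$, let $\beta<b<1/2$, and let $N$ be large.

Let $\vartheta$ replace each coordinate lying in its lower or upper tail of probability $\delta$ by the conditional mean of that tail. Let the kernel $\kappa$ now replace each such mean by an independent draw from the corresponding tail, leaving other values fixed. For $G\in\Pi$ we have $\kappa\vartheta G\in\Pi$. By (5),

$$|\varphi(G)-\varphi(\kappa\vartheta G)|\le C\delta^\beta. \tag{16}$$

In each coordinate, the laws $\kappa(y,\cdot)$ are stochastically ordered and have mean $y$. Hence $y\mapsto\int g_0(x,z)\kappa(y,dz)$ is $L$-Lipschitz on the range of $\vartheta$. Extend it to $R^s$ with the same constant. This defines a Lipschitz problem with value $\varphi^\flat(Q)=\varphi(\kappa Q)$ for $Q$ on that range.

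Its minimax risk for the marginals of $\vartheta F$ is at most $\mathcal R(n)$, because $\kappa$ can be simulated. These marginals are supported in $[-C\delta^{-1/\alpha},C\delta^{-1/\alpha}]$. They satisfy (2) with a constant independent of $\delta$. Their $L^2$ norms are therefore at most $C\delta^{1/2-1/\alpha}$. Theorem 1, with $r$ close to $2$, gives

$$\mathsf E|\varphi^\flat(\vartheta F^N)-\varphi^\flat(\vartheta F)|\le C\big(\delta^{1/2-1/\alpha}N^{-b}+N^{-\beta}\log N\big).$$

By (4) and the binomial variance formula,

$$\mathsf E\,W(\vartheta\hat F^N-\vartheta F^N)\le CN^{-1/2}\int_0^{C\delta^{-1/\alpha}}z^{-\alpha/2}dz\le C\delta^{1/2-1/\alpha}N^{-1/2}.$$

Combine these bounds with (16) for $G=F$ and $G=\hat F^N$. All constants are uniform over $F\in\Pi$. Use (15), and let $b\uparrow1/2$ and $\beta\uparrow\beta^*$.

2. Now $\rho<1$ and $\alpha(1-\beta)<1$. Take the Lipschitz objective

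$$f(z)=\min\big\{|z_2-2^{-1/\alpha}z_1|,\ (|z_1|^{\alpha(1-\beta)}-2)_+\big\}.$$

Any function with $0\le f\le C|z_1|^{\alpha(1-\beta)}$ satisfies $P\{f(\xi)>t\}\le C't^{-1/(1-\beta)}$ throughout $\Pi$. Split $f$ at height $N^{1-\beta}$. Bounding the lower part by its variance and the upper part by its mean gives

$$\sup_{G\in\Pi}\mathsf E\Big|\int f\,d(G^N-G)\Big|=O(N^{-\beta}). \tag{17}$$

Thus $\beta^*\ge\beta$.

Define $F\in\Pi$ through the uniform variables $V_i=\xi_i^{-\alpha}$. Set $V_2=2V_1\bmod1$, and $V_i=V_1$ for $i>2$. Then $\varphi(F)=0$.

Order the sample by $V_2$. The indicators of $V_1<1/2$ are independent fair bits, which we extend to an infinite sequence. Let $\tau_k$ be the position of the $k$-th one. If $\tau_k\le N$, the observation in this position has $V_1$-rank $k$ and $V_2$-rank $\tau_k$.

Let $N\delta\le k\le2N\delta$ with $N$ large. By the central limit theorem, the event $\sqrt k\le\tau_k-2k\le2\sqrt k$ has probability at least $c>0$. On this event $\tau_k\le N$. Throughout the box replacing this observation, $v_1\asymp\delta$ and $v_2\ge2v_1(1+1/(4\sqrt k))$. By (15), on this box

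$$f\ge c\min\{\delta^{-1/\alpha}(N\delta)^{-1/2},\ \delta^{\beta-1}\}=c\,\delta^{\beta-1}.$$

Summing over $k$ gives $\mathsf E\varphi(\hat F^N)\ge c\delta^\beta$, so $\beta_{\rm rank}\le\Gamma(\beta)$. Since $\Gamma$ is strictly increasing, assertion 1 forces $\beta^*=\beta$ and $\beta_{\rm rank}=\Gamma(\beta)$. □

A polynomial loss above the threshold is unavoidable for every estimate of the measure.

**Theorem 4.** Let $s\ge2$, let the marginals be Pareto with $1<\alpha<2$, and let $1-1/\alpha<\beta<1/2$. Let $\tilde F^N$ be any estimates, possibly randomized, whose values are probability measures with finite means. They may depend on the marginals and on $\beta$, but not on the objective.

Then there are $F\in\Pi$ and a Lipschitz problem with $X=[0,1]$ and continuous $g_0$ such that $\mathcal R(N)=O(N^{-\beta})$, while for some $c>0$

$$\limsup_{N\to\infty}P\big\{|\varphi(\tilde F^N)-\varphi(F)|\ge cN^{-\alpha\beta/(1+\alpha\beta)}\big\}\ge\frac14 .$$

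Here $\alpha\beta/(1+\alpha\beta)<\beta$.

**Proof.** Put $\lambda=1/(1-\alpha(1-\beta))>1$ and $T_j=[j^\lambda,(j+1)^\lambda)$ for $j\ge1$. Divide $T_j$ into three intervals of equal probability. Call the left one $T_j^0$ and the right one $T_j^1$.

For a sequence of bits $\omega$, define $F_\omega\in\Pi$ as follows. If $\xi_1\in T_j$ and $\omega_j=0$, let $\xi_2=\xi_1$. If $\xi_1\in T_j$ and $\omega_j=1$, let $\xi_2$ be the image of $\xi_1$ under the decreasing measure-preserving map of $T_j$. Further coordinates equal $\xi_1$. Put

$$\chi_j(z_1)=\operatorname{dist}(z_1,R\setminus T_j^0),\qquad f_{j,\iota}(z)=\min\{\chi_j(z_1),\operatorname{dist}(z_2,T_j^\iota)\},\qquad f_\omega=\sum_jf_{j,\omega_j}.$$

The function $f_\omega$ is 1-Lipschitz, vanishes $F_\omega$-almost surely, and is at most $C|z_1|^{\alpha(1-\beta)}$. The middle interval of $T_j$ is longer than $T_j^0$, so

$$f_{j,0}+f_{j,1}\ge\chi_j. \tag{18}$$

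The 1-Lipschitz functions on $R$ vanishing at $0$ form a compact convex metrizable set under locally uniform convergence. By the Hahn–Mazurkiewicz theorem, it is the range of a continuous map $x\mapsto u_x$ on $[0,1]$. Set

$$g_0(x,z)=-f_\omega(z)+u_x(z_1)-\mathsf Eu_x(\xi_1).$$

Its optimal value is $\varphi_\omega(G)=-\int f_\omega\,dG-W(G_1-F_1)$. The last term vanishes on $\Pi$, so (17) gives $\mathcal R(N)=O(N^{-\beta})$. Also $\varphi_\omega(F_\omega)=0$.

We have $F_1(T_j)\asymp j^{-\alpha\lambda-1}$ and $\int\chi_j\,dF_1\asymp j^{\lambda-\alpha\lambda-2}$. Therefore

$$v_N:=\sum_{j:\,NF_1(T_j)\le1/4}\int\chi_j\,dF_1\asymp N^{-\alpha\beta/(1+\alpha\beta)}.$$

Choose the bits independently and fairly, and then sample from $F_\omega$. Let $\chi$ be the sum of the $\chi_j$ over the intervals $T_j$ that the sample misses. The visited intervals contribute at most $v_N/4$ to $v_N$ in expectation. By Markov's inequality, $\int\chi\,dF_1\ge v_N/2$ with probability at least $1/2$.

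Given the sample and $\tilde F^N$, the bits of the missed intervals remain independent and fair. Flipping all of them preserves their law. By (18), with conditional probability at least $1/2$ we have $\int f_\omega\,d\tilde F^N\ge\frac12\int\chi\,d\tilde F_1^N$. Since $\chi$ is 1-Lipschitz, in that case

$$|\varphi_\omega(\tilde F^N)|\ge\frac12\int\chi\,d\tilde F^N_1+W(\tilde F_1^N-F_1)\ge\frac12\int\chi\,dF_1.$$

Thus $P_{F_\omega}\{|\varphi_\omega(\tilde F^N)|\ge v_N/4\}$ has mean at least $1/4$ over $\omega$, for every $N$. The reverse Fatou lemma gives one $\omega$ for which its upper limit is at least $1/4$. □

## 4 Conclusion

For Lipschitz problems and independent samples, exact knowledge of the marginals cannot improve a worst-case empirical exponent below $\min(1/2,1-1/\alpha)$. This range contains all exponents considered in [6]. For exact power rates in this range, the largest possible gain is the replacement of $N$ by $N\log N$.

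For Pareto marginals and $s\ge2$, Corollary 1 and Theorem 4 show that one estimate of the measure can attain the optimal exponent in all Lipschitz problems exactly when $\alpha\ge2$.

Let $\alpha<2$ and consider the problems with $\beta^*\ge\beta$, where $1-1/\alpha<\beta<1/2$. The rank correction guarantees exactly the exponent $\alpha\beta/(2\alpha\beta+2-\alpha)$. No estimate of the measure guarantees more than $\alpha\beta/(1+\alpha\beta)$. We have not determined the best guarantee between these two values.
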